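# Constructing external comparator groups with several shared treatments: contrasts, ratios of contrasts, and the cross-ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** External comparator analyses rely on transportability in mean, which needs no treatment common to the two studies, or on transportability in effect measure, which needs one. We ask what can be assumed when the studies share $k$ treatments. We consider continuous effect measures that compare $k+1$ treatments at a time, are strictly monotone in each mean, and impose no equality restriction on the observed data. Locally, and up to treatment-specific link functions, their transportability takes one of three forms: equality of linear contrasts, proportionality of linear contrasts, or, only for $k=3$, equality of cross-ratios. Measures of this kind that ignore treatment labels exist only for $k\le3$, and we classify them globally. For binary outcomes, the cross-ratio condition is locally the only one in the class that follows both from transportable risk differences and from transportable odds ratios. We derive augmented weighting estimators that are efficient under regularity and rate conditions. At laws with transportable means, and under a density condition allowing the shared means to approach a tie, the label-free conditions that identify with two and three shared treatments need four and six for a finite efficiency bound on the identity scale.

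**Key words:** external comparators; transportability of effect measures; shared treatments; cross-ratio; semiparametric efficiency

## 1 INTRODUCTION

An external comparator analysis contrasts a treatment from an index trial with a treatment observed only in another study. Ung et al. [1] organize such analyses around two conditions. Transportability in mean uses no shared treatment. Transportability in effect measure uses one, and is weaker in return. Neither imposes an equality restriction on the observed data.

Their application, however, has two shared treatments. The ACCEPT trial supplies etanercept, PHOENIX 1 supplies placebo, and both include ustekinumab at 45mg and at 90mg. The analysis in [1] uses one dose at a time. Could the second dose weaken the assumption again, as the first did? What are all the conditions that $k$ shared treatments make available?

With one shared treatment, indirect comparison is known to require additivity on some scale [2], a fact rooted in classical functional equations [3]. Identification and estimation have been developed for relative measures [4, 5] and for broad families of measures comparing two means [6]. Su et al. [7] relax transportability through proxy variables. Parikh et al. [8] use several anchor arms within a specified factor model. We know of no classification of the conditions available for $k\ge2$.

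In this paper we give that classification for continuous measures that are strictly monotone in each mean and impose no equality restriction. The classification is local in general (Theorem 1) and global for measures that ignore treatment labels (Theorem 2). We assume neither differentiability nor a group structure; both follow from the design, in which each study has one treatment of its own. We then derive efficient estimators and extend the variance comparison of [1] to the new conditions (Theorems 3–5).

The mathematics has classical precedents. We use Lie's classification of transformation groups on the line [9] and Goldbring's solution of the local form of Hilbert's fifth problem [10]. Lie's three groups also appear in Mikhailichenko's classification of smooth physical structures [11]. Recovering a group from a closure condition is an idea from web geometry. Indeed, the list in Theorem 1 parallels Bol's classification of hexagonal webs into pencils of lines and one exceptional five-web [12], although our proof does not use it. Farewell et al. [13] use group actions to represent effects within a regression model.

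## 2 SAMPLING AND DATA STRUCTURE

### 2.1 Sampling

We adopt the non-nested design of [1], with $S=1$ for the index trial and $S=0$ for the external study. The composite sample consists of $n$ independent copies of $O=(X,S,A,Y)$, comprising covariates, study, treatment, and outcome.

### 2.2 Data structure

Let $\mathcal C$ be the set of shared treatments. The index trial has treatments $\mathcal C\cup\{1\}$ and the external study has $\mathcal C\cup\{2\}$. Put $\mathcal A=\mathcal C\cup\{1,2\}$, $\zeta=\Pr[S=1]$, and $p(X)=\Pr[S=1\mid X]$. For each observed arm, let $\pi_{s,a}(X)=\Pr[S=s,A=a\mid X]$, and let $g_{s,a}(X)$ and $\sigma^2_{s,a}(X)$ be the conditional mean and variance of $Y$.

## 3 IDENTIFICATION

### 3.1 Causal model and estimand

Let $Y^a$ be the potential outcome under treatment $a$. Define $\mu_{s,a}(x)=\mathrm E[Y^a\mid X=x,S=s]$ and $\mu_s=(\mu_{s,a})_{a\in\mathcal A}$. The estimand is $\mathrm E[Y^1-Y^2\mid S=1]$.

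### 3.2 Identifiability conditions

We assume consistency, conditional exchangeability and positivity of treatment within each study, and positivity of external participation. These are conditions A1–A3 and A5–A7 of [1]. They give $\mu_{s,a}=g_{s,a}$ in every observed arm, which leaves only $\mu_{1,2}$ and $\mu_{0,1}$ unknown.

Suppose that $|\mathcal C|=k\ge1$, and let $B\subset\mathbb R^{\mathcal A}$ be an open box of possible mean vectors.

**Definition 1.** An *effect measure* is a family $M=(M_j)_{j\in\mathcal A}$ of continuous functions on $B$ such that $M_j(u)$ does not depend on $u_j$ and is strictly monotone in every other coordinate. Write $u\approx v$ if $M_j(u)=M_j(v)$ for all $j$. *Transportability in $M$* means that $\mu_1(x)\approx\mu_0(x)$ for every $x$ in the index population.

For $k=1$ and differences of means, this is condition A4′ of [1], which is likewise imposed on every pair of treatments.

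Equation $j=1$ determines $\mu_{1,2}$, and equation $j=2$ determines $\mu_{0,1}$. The other $k$ equations then involve only the observed data law.

**Definition 2.** The measure is *just-identifying* if $M_1(u)=M_1(v)$ and $M_2(u)=M_2(v)$ together imply $u\approx v$.

Thus a just-identifying measure asks nothing of the data beyond the existence of solutions in $B$. Differences have this property. Pairwise sums do not, because their three equations force equal means on the shared treatment.

### 3.3 Identification

Proofs are in the Supplement. A *Möbius map* is a nonconstant ratio of two real affine functions.

#### 3.3.1 All just-identifying conditions

**Theorem 1.** *Let $M$ be just-identifying and let $o\in B$. There are a box around $o$ and continuous, strictly monotone functions $h_a$ on its sides such that, throughout this box, the relation $u\approx v$ has exactly one of the following forms. Here $L(u)=\sum_a c_ah_a(u_a)$ for constant vectors $c_a$.*

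1. ***Contrasts.*** *$L(v)=L(u)$, where the $c_a\in\mathbb R^2$ are pairwise linearly independent.*
2. ***Ratios of contrasts,*** *possible only for $k\ge2$. $L(v)=\rho L(u)$ for some $\rho>0$, where the $c_a$ span $\mathbb R^3$ and $c_a,c_b,L(o)$ are linearly independent for all $a\ne b$.*
3. ***Cross-ratios,*** *possible only for $k=3$. Some Möbius map $T$ satisfies $h_a(v_a)=T\{h_a(u_a)\}$ for all $a$, where the five numbers $h_a(o_a)$ are distinct.*

*Conversely, each such relation arises near $o$ from a just-identifying measure.*

The first two forms exist for arbitrarily large $k$. For example, if the treatments are distinct doses of one drug, form 1 includes the assumption that the difference between populations is a polynomial in dose of degree below $k$. That assumption uses knowledge about the individual treatments. The next result shows that such knowledge is unavoidable beyond $k=3$.

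#### 3.3.2 Measures that ignore treatment labels

Let $I$ be an open interval. Let $m(z_0,\dots,z_k)$ be continuous and strictly monotone in each argument on the tuples $z_0<\dots<z_k$ in $I$. It defines a *label-free* measure, in which $M_j(u)$ is $m$ applied to the sorted coordinates other than $u_j$. We call $m$ just-identifying if Definition 2 holds for all $u,v\in I^{\mathcal A}$ that have no ties and rank the treatments alike. Define

$$
\kappa_1=y_1-y_0,\qquad
\kappa_2=\frac{y_1-y_0}{y_2-y_0},\qquad
\kappa_3=\frac{(y_1-y_0)(y_3-y_2)}{(y_2-y_0)(y_3-y_1)}.
$$

**Theorem 2.** *A label-free measure is just-identifying if and only if $k\le3$ and, on its whole domain,*

$$m(z_0,\dots,z_k)=F\big[\kappa_k\{h(z_0),\dots,h(z_k)\}\big]$$

*for a continuous, strictly increasing $h$ and a continuous, strictly monotone $F$.*

Counting transportability in mean, there are therefore four label-free strategies, of which [1] studies the first two. On the scale $h$, they say that $\mu_{1,a}(x)=T_x\{\mu_{0,a}(x)\}$ for all $a$, where $T_x$ is respectively the identity, a shift, an increasing affine map, or a Möbius map increasing over the range of the means. Each condition implies the next. When $h$ is the identity, we call the last three the *shift*, *affine*, and *projective* models.

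#### 3.3.3 Consequences for the choice of effect measure

For a binary outcome, transportability of risk differences, risk ratios, survival ratios, and odds ratios corresponds respectively to

$$T_x(z)=z+c,\qquad cz,\qquad 1-c(1-z),\qquad \frac{cz}{1-z+cz},$$

with $c$ depending on $x$. The affine model contains the first three, and the projective model contains all four. With three shared treatments of distinct risks, one need not know which of these measures is transportable, and the answer may vary with $x$.

The projective model is singled out by this property. Say that $M$ *respects* a link $f$ if $u\approx v$ whenever $f(v_a)-f(u_a)$ is the same for all $a$.

**Corollary 1.** *Let $M$ be just-identifying on a box in $(0,1)^{\mathcal A}$, for any $k\ge1$. It need not be label-free.*

*(a) If $M$ respects the identity and logit links, then $k=3$. Near each point, $u\approx v$ holds exactly when one Möbius map sends every $u_a$ to $v_a$.*

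*(b) $M$ cannot respect both the identity and complementary log-log links.*

#### 3.3.4 Treatment comparisons

From now on, allow $K=|\mathcal C|\ge k$ shared treatments. All the conditions above can be written as

$$\mu_{1,a}(x)=t_a\{\theta(x),\mu_{0,a}(x)\},\qquad a\in\mathcal C\cup\{2\},\tag{1}$$

with known functions $t_a$ and an unknown function $\theta(x)\in\mathbb R^k$. Substituting the observed means gives the following result.

**Lemma 1.** *Suppose (1) holds and the equations $g_{1,a}=t_a(\theta,g_{0,a})$, $a\in\mathcal C$, determine $\theta(X)$ almost surely. Put $\lambda=t_2(\theta,g_{0,2})$. Then $\mathrm E[Y^1-Y^2\mid S=1]$ is identified by*

$$\phi=\mathrm E[g_{1,1}(X)-\lambda(X)\mid S=1].$$

In the shift, affine, and projective models, $k$ distinct shared means suffice. For shared treatments $a,b,c$, the affine model gives

$$\lambda=g_{1,a}+(g_{0,2}-g_{0,a})\frac{g_{1,b}-g_{1,a}}{g_{0,b}-g_{0,a}}.$$

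In the projective model, $\lambda$ solves

$$\frac{(\lambda-g_{1,a})(g_{1,b}-g_{1,c})}{(\lambda-g_{1,b})(g_{1,a}-g_{1,c})}
=\frac{(g_{0,2}-g_{0,a})(g_{0,b}-g_{0,c})}{(g_{0,2}-g_{0,b})(g_{0,a}-g_{0,c})}.$$

The latter formula also tolerates imperfect external data. Suppose a binary outcome is misclassified or missing there, at unknown rates that depend on $X$ and the true outcome but not on treatment. The complete-case risk is then a ratio of affine functions of the true risk. If that ratio is nonconstant, the cross-ratio, and hence $\lambda$, is unchanged.

## 4 ESTIMATION

We use two regularity conditions.

**(R1)** $Y$ is bounded, and $\pi_{s,a}$ and $\sigma^2_{s,a}$ are bounded away from zero in all observed arms.

**(R2)** The vector of $\theta(X)$ and the external means lies in a compact set. On an open set containing it, each $t_a$ is twice continuously differentiable and the shared equations determine $\theta$. The smallest eigenvalue of the matrix $J(X)$ below is bounded away from zero.

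### 4.1 First order influence function

Let $d_a=\partial_\theta t_a$ and $\beta_a=\partial_zt_a$, evaluated at $(\theta,z)=(\theta(X),g_{0,a}(X))$. Define

$$\nu_{s,a}=\frac{\sigma^2_{s,a}}{\pi_{s,a}},\qquad
R_{s,a}=\frac{I(S=s,A=a)}{\pi_{s,a}}(Y-g_{s,a}),$$

and, for shared treatments,

$$r_a=\nu_{1,a}+\beta_a^2\nu_{0,a},\qquad
J=\sum_{a\in\mathcal C}\frac{d_ad_a^\top}{r_a},\qquad
\ell_a=\frac{d_2^\top J^{-1}d_a}{r_a}.$$

Finally, set

$$H=S(g_{1,1}-\lambda)+p\Big\{R_{1,1}-\beta_2R_{0,2}-\sum_{a\in\mathcal C}\ell_a(R_{1,a}-\beta_aR_{0,a})\Big\}.$$

**Theorem 3.** *Under (R1) and (R2), the efficient influence function for $\phi$ in model (1) is $\Phi=(H-S\phi)/\zeta$, whether or not the treatment probabilities are known. Its variance is*

$$\zeta^{-2}\,\mathrm E\Big[p(g_{1,1}-\lambda-\phi)^2+p^2\big(\nu_{1,1}+\beta_2^2\nu_{0,2}+d_2^\top J^{-1}d_2\big)\Big].$$

### 4.2 Proposed augmented weighting estimator

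Estimate $\theta$, $g_{1,1}$, and all $g_{0,a}$, $\pi_{s,a}$, and $r_a$ by cross-fitting over a fixed number of equal folds [14]. Set $\widehat g_{1,a}=t_a(\widehat\theta,\widehat g_{0,a})$ for $a\in\mathcal C$, set $\widehat p=\sum_a\widehat\pi_{1,a}$, and obtain the remaining quantities by substitution. The estimator is

$$\widehat\phi=\sum_{i=1}^n\widehat H(O_i)\Big/\sum_{i=1}^nS_i.$$

### 4.3 Asymptotic properties

Let $\varepsilon$ be the sum of the $L_2$ errors of $\widehat\theta$, $\widehat g_{1,1}$, and the $\widehat g_{0,a}$. Let $\delta$ be the corresponding sum for the $\widehat\pi_{s,a}$.

**Theorem 4.** *Assume (1), (R1), and (R2). Suppose the nuisance estimates are uniformly bounded, the estimates of $\theta$ and the external means lie in the compact set of (R2), and $\widehat\pi_{s,a}$, $\widehat r_a$, and the smallest eigenvalue of $\widehat J$ are uniformly bounded away from zero.*

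***(a) Rate.*** *$\widehat\phi-\phi=O_p(n^{-1/2}+\varepsilon\delta+\varepsilon^2)$.*

***(b) Asymptotic normality.*** *If $\varepsilon$, $\delta$, and the $\|\widehat r_a-r_a\|$ are $o_p(1)$, and $\varepsilon\delta+\varepsilon^2=o_p(n^{-1/2})$, then $\sqrt n(\widehat\phi-\phi)$ converges in distribution to $\mathcal N(0,\mathrm E[\Phi^2])$.*

*In both parts, $\varepsilon^2$ can be dropped for the shift model. For the affine model $t_a=\theta_1+\theta_2z$, it can be replaced by $\|\widehat\theta_2-\theta_2\|\max_a\|\widehat g_{0,a}-g_{0,a}\|$.*

In the affine model, for instance, consistent weights give a consistent estimator if either the slope or the external outcome means are estimated consistently.

### 4.4 Comparing the efficiency of the four strategies

As in [1], we compare the strategies at a law where all of them hold. Let $V_0$ be the efficiency bound for their functional $\psi=\mathrm E[g_{1,1}-g_{0,2}\mid S=1]$. Let $V_1,V_2,V_3$ be the possibly infinite bounds in the shift, affine, and projective models, each using all $K$ shared treatments.

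**Theorem 5.** *Assume (R1) and $\mu_{1,a}=\mu_{0,a}=:g_a$ for $a\in\mathcal C\cup\{2\}$. Let $k\in\{1,2,3\}$, and suppose the shared means take at least $k$ distinct values almost surely.*

*(a) $V_k=V_0+\zeta^{-2}\mathrm E[p^2Q_k]$, where*

$$Q_k=\min\Big\{\sum_{a\in\mathcal C}r_al_a^2:\ \sum_{a\in\mathcal C}l_ag_a^{\,j}=g_2^{\,j}\ \text{ for }0\le j<k\Big\}.$$

*In particular, $V_0<V_1\le\dots\le V_k$.*

*(b) Suppose also that $(g_a(X))_{a\in\mathcal C}$ has a bounded density on $\mathbb R^K$. Suppose that this vector, with $g_2(X)$ appended, has a density bounded away from zero near some point $(z,\dots,z,z')$ with $z'\neq z$. Then, for $k=2,3$, the bound $V_k$ is finite if and only if $K\ge2k$.*

The case $K=k=1$ of part (a) is Theorem 5 of [1]. In general, the cost of weakening the assumption is the variance of a polynomial prediction from the shared means to the comparator mean.

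Under the conditions of part (b), no regular $\sqrt n$-consistent estimator exists when $k\le K<2k$. This resembles the failure of regular estimation under limited overlap [15]. If instead $k$ of the shared means are uniformly separated, then $Q_k$ is bounded and $K=k$ suffices.

## 5 NUMERICAL STUDY

Consider one covariate stratum with external risks $0.2$, $0.4$, and $0.8$ on the shared treatments and $0.6$ on the comparator. Table 1 gives the comparator risk that each strategy assigns to the index population. The entries are population calculations, not simulations. The projective strategy is exact in the first three scenarios and biased in the fourth, in line with Corollary 1.

Now suppose means are transportable, each arm has $N$ participants, and all three shared treatments are used. The asymptotic variances of the estimated comparator risk under the four strategies are $0.240/N$, $0.360/N$, $0.387/N$, and $0.791/N$. Here the affine model costs little more than the shift model.

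## 6 CLINICAL APPLICATION

We illustrate the variance comparison with the response counts in [1], inferring denominators from the reported percentages. These calculations do not adjust for covariates.

| Trial | Unshared treatment | Ustekinumab 45mg | Ustekinumab 90mg |
|---|---|---|---|
| ACCEPT | 198/339 (etanercept) | 142/202 | 255/341 |
| PHOENIX 1 | 10/253 (placebo) | 171/255 | 170/250 |

Transportability in mean gives a risk difference of $0.54$ for etanercept versus placebo, with standard error $0.029$. The shift model gives $0.51$ ($0.053$) with the lower dose, $0.48$ ($0.048$) with the higher dose, and $0.49$ ($0.041$) with both doses weighted as in Theorem 3.

The affine formula divides by the difference between doses in PHOENIX 1, which is $0.009$ with standard error $0.042$. The resulting estimate is uninformative. The second dose permits a weaker assumption in principle, but these two doses are too similar to support it.

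## 7 DISCUSSION

Transportability in mean and in effect measure begin a sequence of label-free, just-identifying conditions that ends after four terms. Further shared treatments can improve precision or supply testable restrictions. Within our class, using them all for identification requires treatment-specific knowledge, and Theorem 1 lists the forms that this knowledge can take. For design, Theorem 5 favors shared treatments with well-separated means that surround the comparator mean.

Theorem 1 is local, and Theorem 2 concerns means without ties. Neither covers inequality assumptions, measures that are flat in some argument, or assumptions on whole outcome distributions. Finally, the weaker conditions remain untestable for the comparator itself and need subject-matter justification.

## 8 TABLES

**Table 1.** Comparator risk assigned to the index population. The shift strategy uses the shared treatment with external risk $0.4$, the affine strategy uses those with risks $0.4$ and $0.8$, and the projective strategy uses all three.

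| Transportable measure | $T(z)$ | Truth | Mean | Shift | Affine | Projective |
|---|---|---|---|---|---|---|
| Risk difference | $z+0.1$ | 0.700 | 0.600 | 0.700 | 0.700 | 0.700 |
| Risk ratio | $z/2$ | 0.300 | 0.600 | 0.400 | 0.300 | 0.300 |
| Odds ratio | $4z/(1+3z)$ | 0.857 | 0.600 | 0.927 | 0.834 | 0.857 |
| Complementary log-log difference | $1-(1-z)^3$ | 0.936 | 0.600 | 0.984 | 0.888 | 0.917 |

## SUPPLEMENT

### S1 Preliminaries

A local group has a continuous product and inverse, defined near an identity element and satisfying the group axioms there. We use invariance of domain and three further published results.

- **(F1)** Every locally Euclidean local group is locally isomorphic to a Lie group [10].
- **(F2)** Let $U$ be a symmetric open neighborhood of the identity in a Lie group. Let $G_0\ne\emptyset$ be closed in $U$ and contain $gg'^{-1}$ whenever $g,g'\in G_0$ and $gg'^{-1}\in U$. Near the identity, $G_0$ is the exponential of a neighborhood of zero in a Lie subalgebra [16].
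- **(F3)** A finite-dimensional Lie algebra of analytic vector fields near a point of $\mathbb R$, not all vanishing there, equals $\mathfrak s_q=\operatorname{span}\{\partial_h,\dots,h^{q-1}\partial_h\}$ for some $q\in\{1,2,3\}$ and some analytic coordinate $h$ [9].

The algebras $\mathfrak s_1,\mathfrak s_2,\mathfrak s_3$ generate shifts, affine maps, and Möbius maps. Automorphisms of the first two are induced by affine changes of coordinate. The algebra $\mathfrak s_3\cong\mathfrak{sl}_2(\mathbb R)$ is simple, and its automorphisms are induced by Möbius maps.

We also use the following consequence of the intermediate value theorem. If $f(y,w)$ is continuous and strictly monotone in $w$, a zero of $f$ extends to a unique continuous solution $w(y)$ nearby.

**Lemma S1.** *Let a locally Euclidean local group $G$ act continuously near $z\in\mathbb R$. Suppose $g\mapsto gz$ maps neighborhoods of the identity onto neighborhoods of $z$. Then $G$ is a local Lie group. In some continuous, strictly monotone coordinate near $z$, its action is analytic and its generators form $\mathfrak s_q$ for some $q\le3$.*

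*Proof.* By (F1), $G$ is a local Lie group, with Lie algebra $\mathfrak g$. By (F2), the stabilizer of $z$ is locally $\exp\mathfrak g_0$ for a subalgebra $\mathfrak g_0$. Choose a linear complement $\mathfrak m$. By the inverse function theorem, each small $g$ factors uniquely and analytically as $\exp(\xi)\exp(\eta)$ with small $\xi\in\mathfrak m$ and $\eta\in\mathfrak g_0$.

Hence $\xi\mapsto\exp(\xi)z$ is continuous and injective near zero in $\mathfrak m$, and its image contains a neighborhood of $z$. This forces $\dim\mathfrak m=1$, and the map is a coordinate chart. In this chart, $g$ sends $\xi$ to the $\mathfrak m$-component of $g\exp(\xi)$. That action is analytic and has a generator that does not vanish at $z$. Apply (F3). ∎

### S2 Proof of Theorem 1

All points are taken in a sufficiently small box around $o$. Write $u[a{:}z]$ for $u$ with coordinate $a$ replaced by $z$. Strict monotonicity gives:

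> **(U)** If $M_i$ and $M_j$, $i\ne j$, agree at $u$ and $v$, and $u_a=v_a$ for $a\ne i,j$, then $u=v$.

In particular, equivalent points that agree in $k$ coordinates are equal.

**Step 1: any two equations imply the rest.** Fix $i\ne j$, and let $\Pi$ be the slice of $B$ through $o$ on which only coordinates $i$ and $j$ vary. By Definition 2 and (U), $(M_1,M_2)$ is injective on $\Pi$. Its image is open by invariance of domain. Any $u,v$ near $o$ are therefore equivalent to points $u',v'\in\Pi$. If $M_i$ and $M_j$ agree at $u$ and $v$, they agree at $u'$ and $v'$. Then $u'=v'$ by (U), so $u\approx v$.

**Step 2: construction of a group.** Let $G=\{v:v\approx o\}$. By Step 1, $G$ is locally the solution set of equations $i$ and $j$, for any $i\ne j$. It is therefore a continuous graph over the other $k$ coordinates.

For $v\in G$ and $a\in\mathcal A$, choose $j\ne a$ and define $T_a^v(z)$ to be the solution $w$ of

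$$M_j(v[a{:}w])=M_j(o[a{:}z]).\tag{2}$$

This solution is jointly continuous near $(v,z)=(o,o_a)$. The function $M_a$ also agrees at these two points, so they are equivalent by Step 1. Let $T^v$ act by $T_a^v$ on each coordinate $a$. Then $T^v(o)=v$, and $T^o$ is the identity. We claim that

$$T^v(u)\approx u.\tag{3}$$

We use induction on the number of coordinates in which $u$ differs from $o$. The cases zero and one hold by construction. If $u$ differs from $o$ in both $a$ and $b$, the induction hypothesis gives

$$M_a\{T^v(u)\}=M_a\{T^v(u[a{:}o_a])\}=M_a(u[a{:}o_a])=M_a(u).$$

The same holds for $b$, and Step 1 gives (3).

Moreover, $T^v$ is the *only* coordinatewise map that sends $o$ to $v$ and satisfies (3). Two such maps send $o[a{:}z]$ to equivalent points that agree outside coordinate $a$, and these points coincide by (U).

Define $vv'=T^v(v')$, which lies in $G$ by (3). Uniqueness gives $T^{vv'}=T^v\circ T^{v'}$, so the product is associative near its identity $o$. Solving (2) for $z$ with $w=o_a$, for each $a$, gives a point $\bar v$ that depends continuously on $v$ and satisfies $T^v(\bar v)=o$. By (3), $\bar v\in G$. These right inverses are two-sided by associativity. Thus $G$ is a locally Euclidean local group of dimension $k$.

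**Step 3: passage to the Lie algebra.** The group acts on each coordinate. The orbit map $v\mapsto v_a$ is open by the graph description of $G$. Lemma S1 therefore supplies coordinates $h_a$, which we center so that $h_a(o_a)=0$. Each $\xi\in\mathfrak g$ has components $\xi_a$, and $\xi\mapsto\xi_a$ maps onto some $\mathfrak s_{q_a}$.

Let $\omega_a(\xi)$ be the value of $\xi_a$ at $o_a$. If $k$ of these values vanish, then $\exp(t\xi)\in G$ agrees with $o$ in $k$ coordinates. It then equals $o$, so $\xi=0$. We may thus identify $\mathfrak g$ with its vector fields, and

> **(P)** any $k$ of the $k+2$ linear forms $\omega_a$ are a basis of $\mathfrak g^*$.

For $u,v$ near $o$, property (P) and the inverse function theorem give a small $g$ such that $gu$ and $v$ agree in $k$ coordinates. Together with (3) and (U), this shows that

$$u\approx v\iff v=gu\text{ for some small }g\in G.\tag{4}$$

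**Step 4: classification.** There are three cases.

*Case 1: every $q_a=1$.* The group consists of translations by a $k$-dimensional subspace $W\subset\mathbb R^{k+2}$. Write $W$ as the kernel of a matrix with columns $c_a\in\mathbb R^2$. By (P), no nonzero vector of $W$ is supported on two coordinates, so the columns are pairwise independent. This is form 1.

*Case 2: the largest $q_a$ is $2$.* Write $\xi_b=\{\chi_b(\xi)h_b+\omega_b(\xi)\}\partial_{h_b}$, where the $\chi_b$ are linear forms. Fix $a$ with $q_a=2$, and put $\chi=\chi_a$ and $D=\{b:\chi_b=\chi\}$. By avoiding finitely many hyperplanes and rescaling, choose $\eta$ with $\chi(\eta)=1$ and $\chi_b(\eta)\neq1$ for $b\notin D$.

Let $\Lambda\xi=[\xi,\eta]$. This field is a translation, with components

$$\omega_b(\xi)\chi_b(\eta)-\omega_b(\eta)\chi_b(\xi).$$

In particular, $\Lambda$ multiplies component $b$ of a translation by $\chi_b(\eta)$. For $\xi\in\ker\chi$, it follows that

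$$\widetilde\xi=\prod_{b\notin D}\frac{\Lambda-\chi_b(\eta)}{1-\chi_b(\eta)}\;\Lambda\xi\ \in\mathfrak g$$

is the translation with components $\omega_b(\xi)$ on $D$ and zero elsewhere.

Suppose $|D|\le k$. By (P), $(\omega_b)_{b\in D}$ maps $\ker\chi$ onto a subspace of $\mathbb R^D$ of codimension at most one. This subspace is nonzero, because some $\xi$ has $\xi_a=\partial_{h_a}$. It therefore contains a nonzero vector with at most two nonzero entries. The corresponding $\widetilde\xi$ contradicts (P).

Hence $|D|\ge k+1$, and (P) gives $\xi=\widetilde\xi$. So $W=\ker\chi$ is a space of translations supported on $D$, of dimension $k-1\ge1$.

For $b\in D$, shift $h_b$ so that $\eta_b=h_b\partial_{h_b}$. If there is a coordinate $b\notin D$, then $\eta_b$ spans $\mathfrak s_{q_b}$, so $\eta_b=c\,\partial_{h_b}$ with $c\ne0$. Replacing $h_b$ by $\exp(h_b/c)$ puts this component in the same form as the others. The group now acts by $h\mapsto\rho h+w$ with $w\in W$.

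Write $W$ as the kernel of a rank-three matrix with columns $c_a\in\mathbb R^3$. A dependence among $c_i,c_j,L(o)$ would give a nonzero element $t\eta+w$ whose value $th(o)+w$ at $o$ is supported on $\{i,j\}$. This is excluded by (P), and we obtain form 2.

*Case 3: some $q_a=3$.* Then $k\ge3$. Let $N_b$ be the kernel of $\xi\mapsto\xi_b$, and put $D=\{b:N_b=N_a\}$. For $b\notin D$, the ideal $N_b$ has codimension at most three and so is not contained in $N_a$. By simplicity, it maps onto $\mathfrak g/N_a$.

If two ideals map onto this simple algebra, so does their bracket, and hence their intersection. Therefore $N'=\bigcap_{b\notin D}N_b$ has dimension at least three, where an empty intersection means $\mathfrak g$.

The forms $\omega_b$ with $b\in D$ vanish on $N_a$, so they lie in a space of dimension three. The others vanish on $N'$, so they lie in a space of dimension at most $k-3$. If $k>3$, both dimensions are below $k$. Property (P) then permits at most $3+(k-3)=k$ forms, whereas there are $k+2$.

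Thus $k=3$, $\mathfrak g$ is simple, and every map $\xi\mapsto\xi_b$ is an isomorphism onto $\mathfrak s_3$. Compose each $h_b$ with a Möbius map so that these isomorphisms agree. Apply one further common Möbius map so that all $h_b(o_b)$ are finite. These five points are distinct by (P). This is form 3.

In each form, a transformation relating two points near $o$ is necessarily near the identity. This is immediate in form 1. In form 2 it follows from $L(o)\neq0$. In form 3 it holds because three distinct points and their images determine a Möbius map continuously. Hence (4) gives the stated equivalences.

The forms are mutually exclusive. By the uniqueness in Step 2, the relation determines $G$, and the three forms give abelian, nonabelian solvable, and simple algebras.

**Converse.** For form 1, take $M_j=\det(c_j,L)$. Equations 1 and 2 determine $L$.

For form 2, take $M_j$ to be the polar angle of $L$ in the plane $\mathbb R^3/\mathbb Rc_j$. The independence condition gives strict monotonicity near $o$. Equations 1 and 2 place $L(v)$ in
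$$\operatorname{span}\{c_1,L(u)\}\cap\operatorname{span}\{c_2,L(u)\}=\mathbb RL(u),$$
and the multiplier is positive near $o$.

For form 3, take $M_j$ to be a cross-ratio of the four numbers $h_a(u_a)$, $a\ne j$. The three shared treatments determine $T$, and equations 1 and 2 show that $T$ also matches the other two. ∎

### S3 Proof of Theorem 2

Equality of $\kappa_k$ means that two tuples are related by a shift, an affine map, or a Möbius map, according to $k$. Such a map is determined by $k$ points, which proves sufficiency. We turn to necessity.

**Step 1: an exchange property.** Call a subset of $I^2$ *increasing* if it is the graph of a strictly increasing function. Call an increasing set of $k+1$ points *matched* if $m$ has the same value on its first and second coordinates.

> **(E)** Let $Z$ be increasing and let $U\subset Z$ have $k$ points. If $U$ together with any other point of $Z$ is matched, then every $(k+1)$-point subset $D$ of $Z$ is matched.

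We use induction on $|D\setminus U|$, the case one being the hypothesis. Otherwise, add to $D$ a point of $U\setminus D$. Deleting either of two chosen points of $D\setminus U$ leaves a matched set, by induction. Assign those two points to treatments 1 and 2. Just-identification then shows that $D$ is matched.

**Step 2: a group acting along $I$.** Fix $o_1<\dots<o_k$ in $I$. For $v$ near $o$, let $U_v=\{(o_i,v_i)\}_{i=1}^k$. Set $T^v(o_i)=v_i$. For other $z$, let $T^v(z)$ be the unique $w$, when it exists, for which $U_v\cup\{(z,w)\}$ is matched. This solution exists and is jointly continuous near $(o,z)$.

To obtain continuity near $(o,o_i)$, fix $z^*\notin\{o_1,\dots,o_k\}$ and replace $(o_i,v_i)$ in $U_v$ by $(z^*,T^vz^*)$. Matching against this new set defines a jointly continuous map near $(o,o_i)$ that sends $o_i$ to $v_i$. It is injective in $z$ and near the identity, hence increasing. By (E), it equals $T^v$.

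Consequently, on any compact interval and for $v$ sufficiently near $o$, the map $T^v$ is jointly continuous. It is injective by strict monotonicity of $m$ and near the identity, hence increasing. It preserves $m$ by (E).

An increasing map preserving $m$ is determined by its values at any $k$ points. Compositions and inverses of the $T^v$ are therefore again of this form, and we obtain a local group of dimension $k$. Also, evaluation at any $k$ distinct points is continuous and injective on the group near its identity. It is open by invariance of domain.

**Step 3: a global link.** Apply Lemma S1 near each $z\in I$. An element acting trivially on an interval is the identity, so $\mathfrak g\cong\mathfrak s_q$ and $k=q\le3$.

Fix one isomorphism $\mathfrak g\cong\mathfrak s_k$. By the description of automorphisms in S1, we can choose all the local coordinates to realize this isomorphism. For $k=3$, they take values in the projective line.

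For $k\ge2$, these coordinates agree on overlaps, since the coordinate of $z$ is the unique common zero of the generators fixing $z$. For $k=1$, they differ by constants, which can be adjusted along $I$. They therefore combine into a continuous, locally injective map $h$ on $I$.

For $k\le2$, this real-valued map is strictly monotone. For $k=3$, an equality $h(z)=h(z')$ with $z\ne z'$ would force every small element fixing $z$ to fix $z'$. This contradicts the openness in Step 2, so $h$ is injective. It is not onto, because an interval is not homeomorphic to a circle. Move an omitted point to infinity. In every case, after a possible sign change, $h:I\to\mathbb R$ is strictly increasing.

**Step 4: the form of $m$.** In the coordinate $h$, nearby tuples with equal $\kappa_k$ are related by a small group element. Thus $m$ is locally constant on each level set of $\kappa_k$.

These level sets are connected. For $k=1$, they are line segments. For $k=2,3$, the map $y_1\mapsto\kappa_k$ is a monotone bijection from $(y_0,y_2)$ to $(0,1)$. Each level set is therefore a continuous graph over the convex set of the remaining coordinates.

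It follows that $m=F(\kappa_k)$. Varying $y_1$ shows that $F$ is continuous and locally injective on its interval of definition. Hence $F$ is strictly monotone. ∎

### S4 Proof of Corollary 1

Fix $o\in B$ and use the group from S2. If $M$ respects $f$, the maps $u_a\mapsto f^{-1}\{f(u_a)+t\}$ act coordinatewise and satisfy (3). By uniqueness, they form a continuous local one-parameter subgroup of $G$, which has the form $\exp(t\xi)$.

For the identity link, $t\mapsto h_a(o_a+t)$ is therefore a nonconstant integral curve of an analytic field. So $h_a$ is analytic with nonzero derivative, and we may use the risks themselves as coordinates.

In (a), $\mathfrak g$ contains $\sum_a\partial_{u_a}$, $\sum_au_a(1-u_a)\partial_{u_a}$, and their bracket $\sum_a(1-2u_a)\partial_{u_a}$. Thus Case 3 applies, $k=3$, and these fields span $\mathfrak g$. They generate the common Möbius maps, so (4) proves the claim.

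In (b), the algebra on any coordinate contains $\partial_z$ and $(1-z)\log(1-z)\partial_z$. Repeated brackets with $\partial_z$ give $(1-z)^{-j}\partial_z$ for every $j\ge1$. This contradicts finite dimensionality. ∎

### S5 Proof of Theorem 3

The definition of $\ell_a$ gives

$$\sum_{a\in\mathcal C}\ell_ad_a=d_2,\qquad \sum_{a\in\mathcal C}r_a\ell_a^2=d_2^\top J^{-1}d_2.\tag{5}$$

Consider a smooth submodel with score $U$, and use dots for derivatives. Then $\dot g_{s,a}=\mathrm E[R_{s,a}U\mid X]$. Differentiating (1) gives $\dot g_{1,a}-\beta_a\dot g_{0,a}=d_a^\top\dot\theta$ for shared $a$. By (5),

$$\dot\lambda=\beta_2\dot g_{0,2}+\sum_{a\in\mathcal C}\ell_a(\dot g_{1,a}-\beta_a\dot g_{0,a}).$$

Consequently,

$$\dot\phi=\zeta^{-1}\mathrm E\big[S(g_{1,1}-\lambda-\phi)U+p(\dot g_{1,1}-\dot\lambda)\big]=\mathrm E[\Phi U].$$

Thus $\Phi$ is an influence function. To prove efficiency, we construct a submodel whose score is $\Phi$.

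Tilt the law of $(X,S)$ in the direction $S(g_{1,1}-\lambda-\phi)/\zeta$, keeping the treatment probabilities fixed. Write the remaining part of $\Phi$ as $\sum_{s,a}w_{s,a}(X)R_{s,a}$. Move $g_{1,1}$ and the external means at rates $w_{s,a}\nu_{s,a}$, and move $\theta$ at rate $-(p/\zeta)J^{-1}d_2$. Define the shared index means through (1). Their rates are

$$-\frac p\zeta\ell_ar_a+\frac p\zeta\ell_a\beta_a^2\nu_{0,a}=-\frac p\zeta\ell_a\nu_{1,a}=w_{1,a}\nu_{1,a}.$$

All these rates are bounded. By (R1), exponential tilting of the conditional outcome laws realizes the perturbed means for sufficiently small perturbations. The score in arm $(s,a)$ is $\dot g_{s,a}(Y-g_{s,a})/\sigma^2_{s,a}$, which equals $w_{s,a}R_{s,a}$ there. Hence the total score is $\Phi$.

The variance formula follows from (5) and the conditional orthogonality of the $R_{s,a}$. ∎

### S6 Proof of Theorem 4

Condition on the training data for one fold. We have

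$$\mathrm E[\widehat p\,\widehat R_{s,a}\mid X]=\frac{\widehat p\,\pi_{s,a}}{\widehat\pi_{s,a}}(g_{s,a}-\widehat g_{s,a}).$$

By Cauchy–Schwarz, replacing the leading factor by $p$ changes $\mathrm E[\widehat H]$ by $O(\varepsilon\delta)$. Define the Taylor remainders

$$e_a=t_a(\theta,g_{0,a})-t_a(\widehat\theta,\widehat g_{0,a})-\widehat d_a^\top(\theta-\widehat\theta)-\widehat\beta_a(g_{0,a}-\widehat g_{0,a}).$$

The first identity in (5) also holds for the estimates, so the terms linear in $\theta-\widehat\theta$ cancel. This leaves

$$\mathrm E[\widehat H]-\zeta\phi=\mathrm E\Big[p\Big(e_2-\sum_{a\in\mathcal C}\widehat\ell_ae_a\Big)\Big]+O(\varepsilon\delta).$$

By (R2), $\mathrm E|e_a|=O(\varepsilon^2)$. In the shift model, $e_a=0$. In the affine model, $e_a=(\theta_2-\widehat\theta_2)(g_{0,a}-\widehat g_{0,a})$.

Now $\widehat\phi-\phi=\mathbb P_n(\widehat H-S\phi)/\mathbb P_nS$, where $\mathbb P_n$ denotes the sample average. Since $\widehat H$ is bounded, Chebyshev's inequality within each fold proves (a).

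Under the conditions of (b), $\|\widehat H-H\|=o_p(1)$. The centered average of $\widehat H-H$ in each fold is then $o_p(n^{-1/2})$. Therefore $\widehat\phi-\phi=\mathbb P_n\Phi+o_p(n^{-1/2})$, and the central limit theorem applies. ∎

### S7 Proof of Theorem 5

**(a)** Near the identity, parametrize Möbius maps as $(\theta_1+\theta_2z)/(1-\theta_3z)$. At the identity, the three models have $\beta_a=1$ and $d_a=(1,g_a,\dots,g_a^{k-1})^\top$. Weighted least squares gives $Q_k=d_2^\top J^{-1}d_2$. Under (R2), the formula now follows from Theorem 3.

Without (R2), multiply the shared-arm terms of $\Phi$ by the indicator that the smallest eigenvalue of $J$ exceeds $c>0$. Multiply the rate of $\theta$ in S5 by the same indicator. That construction shows that the truncated function is a score, and that the derivative of $\phi$ along it equals its variance.

The corresponding information bounds increase to $V_0+\zeta^{-2}\mathrm E[p^2Q_k]$ as $c\downarrow0$. If the limit is infinite, so is $V_k$. If it is finite, $\Phi$ is an influence function and an $L_2$ limit of scores, so it is efficient.

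The constraints defining $Q_k$ are nested, and $Q_1=(\sum_ar_a^{-1})^{-1}>0$. This gives the ordering.

**(b)** By (R1), $p$ and the $r_a$ are bounded above and away from zero. It suffices to decide whether $\mathrm E[Q_k]$ is finite. Let $g_-$ be the smallest shared mean and $\Delta$ the range of the shared means. Below, $c$ and $C$ are positive constants.

Apply the constraints defining $Q_k$ to the polynomial $(y-g_-)^{k-1}$. Cauchy–Schwarz gives

$$Q_k\ge c\,|g_2-g_-|^{2k-2}\Delta^{-(2k-2)}.$$

Near $(z,\dots,z,z')$, the factor $|g_2-g_-|$ is bounded away from zero. Given the two extreme means, the other $K-2$ range over a set of volume $\Delta^{K-2}$. Hence $\mathrm E[Q_k]\ge c\int_0^c\Delta^{K-2k}\,d\Delta$, which is infinite for $K<2k$.

For the converse with $k=2$, use the linear interpolation weights on the two extreme means. They give $Q_2\le C\Delta^{-2}$. Since the density is bounded,

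$$\mathrm E[Q_2]\le C\int_0^C\Delta^{K-4}\,d\Delta,$$

which is finite for $K\ge4$.

For $k=3$, add the shared mean farthest from its nearer extreme, and call that distance $y\le\Delta/2$. The three Lagrange interpolation denominators have absolute value at least $\Delta y/2$, so $Q_3\le C(\Delta y)^{-2}$. Given the extremes, the set where this distance is at most $y$ has volume $(2y)^{K-2}$. Therefore

$$\mathrm E[Q_3]\le C\int_0^C\Delta^{-2}\int_0^{\Delta/2}y^{K-5}\,dy\,d\Delta,$$

which is finite for $K\ge6$. ∎
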